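# Prepaid Quotas for Strategic Bandits Under Debt-Free Reporting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits whose arms may keep part of each reward but cannot hand over more than they received. Ben Yahmed, Calauzènes and Perchet [1] state that bonuses can make full reporting a dominant strategy, with regret $O(\log(T)/\Delta)$ and $O(\sqrt{KT\log T})$ against the second-highest mean. That statement is false as printed, and no other algorithm achieves it without fining arms that have earned nothing. We give a short proof of a corrected statement. If each arm announces its mean before play, a deterministic mechanism with nonnegative bonuses makes truthfulness exactly dominant in expected utility and attains both regret bounds.

## 1 Introduction

In a strategic bandit problem, a player repeatedly hires one of $K$ agents, called arms. The hired arm privately collects a random reward and chooses how much to pass on. Competition suggests that the player can earn about the second-highest mean per round. Under *debt-free reporting*, however, an arm pays only out of the reward it has just collected, so it cannot promise a fixed price.

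The main result of [1] consists of an incentive theorem and a regret theorem for this setting. **It cannot be proved at its printed strength, because both parts have counterexamples** (Proposition 5.1). We prove its conclusions for a simpler algorithm, with three amendments:

1. Each arm declares its mean before the first round.
2. Utilities are compared in expectation over future rewards.
3. Full reporting is optimal after every history except those in which the arm itself has overstated its mean.

Dropping any one amendment forces linear regret (Theorem 5.2). Dominance remains exact and holds against arbitrary adaptive opponents. The reward distributions remain arbitrary, and both regret rates are kept.

## 2 Problem Statement

There are $K\ge2$ arms and $T\ge 2$ rounds. At its $i$-th pull, arm $k$ observes a reward $r_{k,i}\sim D_k$ in $[0,1]$ and reports $x_{k,i}\in[0,r_{k,i}]$. All rewards are independent. For the analysis, the means are ordered as $\mu_1\ge\dots\ge\mu_K$, and $\Delta_{jk}=\mu_j-\mu_k$.

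The player does not know the distributions and sees only the reports. An arm sees its own rewards and which arm is pulled in each round. As in [1], the player commits to an algorithm, may end the game early, and pays each arm a final bonus $\Psi_k$. We write $N_k$ for the number of pulls of arm $k$.

This is the *original model*. In the *model with declarations*, the arms also send numbers $\beta_k\in[0,1]$ simultaneously, before any reward is drawn. As in [2], each arm knows its own mean.

### 2.1 Arm Utility and Truthfulness

The utility of arm $k$ is
$$\mathcal U_k=\sum_{i\le N_k}(r_{k,i}-x_{k,i})+\Psi_k .$$
A strategy may be randomized and may depend on everything the arm has seen. *Full reporting* means $x_{k,i}=r_{k,i}$. The *truthful strategy* $\pi_k^\star$ declares $\beta_k=\mu_k$ and reports in full.

### 2.2 Player's Strategic Regret

The player's revenue and regret are
$$\mathrm{Rev}=\sum_k\Big(\sum_{i\le N_k}x_{k,i}-\Psi_k\Big),\qquad \mathcal R_T=T\mu_2-\mathbb E[\mathrm{Rev}].$$

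### 2.3 Related Work

Braverman, Mao, Schneider and Weinberg [2] introduced strategic arms of this kind. The idea of eliciting the means first and then charging a second price is theirs. Their guarantee under debt-free reporting, as summarized in [1], is $O(T^{2/3})$. Esmaeili, Shin and Slivkins [3] also use a bidding phase. In a model without payments, they show that maximal performance is not dominant under any no-regret algorithm.

Our other ingredients are also known. The prices come from Vickrey's multi-unit auction [4], applied to bids shaped like UCB indices [5]. Balances that finance later payments appear in the bank account mechanisms of Mirrokni, Paes Leme, Tang and Zuo [6]. Braverman, Schneider and Weinberg [7] study pay-to-play mechanisms under limited liability, in which a rival's declaration sets a bidder's terms. They note that a buyer with i.i.d. values can be served for as long as its payments stay on schedule. Our impossibility proof sums incentive constraints along a path, in the manner of Rochet [8]. Hiding a message in the low-order digits of a payment is folklore.

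The closest work is [1]. It makes two claims about Strategic Successive Elimination (S-SE) in the original model.

- **Claim A** ([1, Theorem 4.1]). Full reporting maximizes an arm's utility, defined ex post, after every history and against all strategies of the other arms.
- **Claim B** ([1, Theorem 4.2]). Under full reporting, the regret is both
$$O\Big(\sum_{k\ge2}\frac{\log T}{\Delta_{1k}}+\sum_{k\ge3}\frac{\log T}{\Delta_{2k}}\Big)\quad\text{and}\quad O\big(\sqrt{KT\log T}\big).$$

We know of no other proof of these claims and no earlier correction.

### 2.4 Objectives and Challenges

An arm that pays out of noisy rewards needs a cushion of order $\sqrt{T\log T}$. Giving this cushion away is incompatible with logarithmic regret. We therefore make early pulls cheap and late pulls expensive, so that the player recovers nearly all of it from the best arm. Vickrey prices have this shape automatically, and an arm has no influence on its own price list.

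### 2.5 Contributions

1. We prove the amended Claims A and B (Theorems 4.1 and 4.2), without the second sum in Claim B. The proof uses one utility identity and one application of Hoeffding's inequality. It needs no elimination times, estimated gaps or case analysis on an arm's final rank.
2. We refute the printed claims and show that each amendment is needed (Proposition 5.1 and Theorem 5.2).
3. We transfer the mechanism to the original model, where each arm withholds an arbitrarily small amount once (Theorem 5.3).

## 3 The Player Algorithm

Assume $T\ge K$. Otherwise the player can decline to play, at a regret of at most $T\le\min\{K-1,\sqrt{KT}\}$, which is within both target rates. Put
$$s_i=6\sqrt{\log(T)/i},\qquad 1\le i\le T.$$

> **Algorithm 1: Prepaid Quotas**
>
> 1. **Bids.** Collect the declarations. Give arm $k$ the $T$ bids $\beta_k+s_1,\dots,\beta_k+s_T$. Sort all $KT$ bids in decreasing order, breaking ties by a fixed order of the arms.
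> 2. **Quotas.** Let $n_k$ be the number of bids of arm $k$ among the first $T$.
> 3. **Prices.** For $i\le T$, let $c_{k,i}$ be the $(T+1-i)$-th highest bid among the arms other than $k$. Set $p_{k,i}=c_{k,i}-s_i$.
> 4. **Play.** Treat the arms one after another. Open an account for arm $k$ with balance $1$. For $i=1,\dots,n_k$:
>    - if the balance is below $p_{k,i}$, retire arm $k$;
>    - otherwise debit $p_{k,i}$, pull the arm, and credit its report $x_{k,i}$.
> 5. **Bonuses.** End the game and pay each arm its balance.

Prices may be negative, but balances never are. Hence
$$\Psi_k=1+\sum_{i\le N_k}(x_{k,i}-p_{k,i})\ge0 .$$
Substituting this into the definitions cancels the reports:
$$\mathcal U_k=1+\sum_{i\le N_k}(r_{k,i}-p_{k,i}),\qquad \mathrm{Rev}=\sum_k\sum_{i\le N_k}p_{k,i}-K. \tag{1}$$

## 4 Dominant-Strategy Equilibrium

By (1), withholding affects an arm's utility only by costing it pulls. A truthful declaration gives it a quota consisting of the pulls that are worth their price.

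**Theorem 4.1 (Incentive compatibility).** *Under Algorithm 1, for every arm $k$ and all strategies $\pi_k,\pi_{-k}$,*
$$\mathbb E\,\mathcal U_k(\pi_k,\pi_{-k})\le \mathbb E\,\mathcal U_k(\pi_k^\star,\pi_{-k}).$$
*Moreover, after any history with $\beta_k\le\mu_k$, full reporting maximizes the expected continuation utility of arm $k$. This holds whatever has been reported so far and whatever the other arms do.*

*Proof.* See Appendix C.

**Regret bound.** The discount $s_i$ on pull $i$ is offset by a premium $s_{T+1-i}$ contained in the rival bid $c_{k,i}$. Over all $T$ pulls these cancel. The regret is therefore controlled by the quotas of the suboptimal arms.

**Theorem 4.2 (Regret bound).** *If all arms are truthful, Algorithm 1 satisfies*
$$\mathcal R_T\le K+1+B,\qquad B:=\min\Big\{144\sum_{k=2}^K\frac{\log T}{\Delta_{1k}},\ 24\sqrt{KT\log T}\Big\},$$
*with the convention $1/0=\infty$.*

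*Proof.* See Appendix D.

Since $\Delta_{1k}\le1$ and $K\le T$, the term $K+1$ is $O(B)$. Both rates of Claim B follow.

## 5 The Original Model

**Proposition 5.1.** *Claim A and both bounds of Claim B fail for S-SE, already with two arms.*

*Proof.* See Appendix E.

The counterexamples exploit the bonus formula of S-SE. The next result shows that changing the formula or the algorithm cannot rescue the claims.

**Theorem 5.2 (Impossibility).** *Consider any algorithm, possibly randomized. Suppose its bonuses are integrable and an arm that always reports $0$ has a nonnegative expected bonus. If the algorithm takes declarations, freeze them. Let all rewards be Bernoulli with means in $(0,1)$, and let all arms report in full.*

*Suppose that, for each arm, full reporting remains a best response in expectation when that arm's mean is replaced by any value in $(0,1)$. Then $\mathbb E[\mathrm{Rev}]\le0$, so $\mathcal R_T\ge\mu_2T$.*

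*Proof.* See Appendix F.

Dropping any amendment of Section 1 gives the best-response hypothesis of this theorem.

1. Without declarations, the hypothesis holds as soon as full reporting is a Nash equilibrium on all Bernoulli instances.
2. If full reporting is optimal ex post on a Bernoulli instance, it is optimal for every binary reward sequence. It is then optimal in expectation for every mean.
3. If full reporting is optimal after every declaration, then it is optimal after the frozen one, whatever the arm's mean.

Some restriction on fines is needed for the problem to have content. Otherwise the player could follow a fixed schedule, refund all reports, and charge every arm $T$.

Exact full reporting is thus unattainable in the original model. One can nevertheless come arbitrarily close, by encoding the declaration in a report.

**Theorem 5.3.** *Fix $\delta>0$. In the original model there is a deterministic algorithm with nonnegative bonuses under which each arm has a strategy that is dominant in expected utility. This strategy withholds at most $\delta$ on one pull and reports in full on all others. Under these strategies:*

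*(a) the regret is $O(\sqrt{KT\log T})$ for all reward distributions;*

*(b) if each of the two best arms draws a positive reward with probability at least a known constant $q>0$, the algorithm can be tuned to have regret $O(B)$, with a constant depending only on $q$.*

*Proof.* See Appendix G.

## 6 Limitations and Future Work

Our arms must know their means, whereas full reporting in [1] requires no such knowledge. We do not know whether the assumption in Theorem 5.3(b) can be removed. We also do not address the bounds of [1, Section 5] for arbitrary strategy profiles.

## 7 Conclusion

Making full reporting unconditionally optimal costs the player the entire revenue. One declaration per arm removes this obstruction. Vickrey prices and prepaid accounts then give exact dominance, together with logarithmic and square-root regret.

## Appendix A: Useful Inequalities

**Hoeffding's inequality** [9]. If $X_1,\dots,X_n\in[0,1]$ are independent with mean $\mu$, then for $u>0$,
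$$\mathbb P\Big(\sum_{j\le n}(X_j-\mu)<-u\Big)\le e^{-2u^2/n}.$$

**Fact A.1.** *For $0\le n\le T$ and $1\le i\le T$,*
$$g(n):=\sum_{j\le n}s_j\le12\sqrt{n\log T},\qquad \sum_{j<i}(s_j-s_i)\ge\sqrt{(i-1)\log T}.$$

*Proof.* The first bound follows from $\sum_{j\le n}j^{-1/2}\le2\sqrt n$. The second is trivial for $i=1$. For $i\ge2$, convexity gives $s_j-s_i\ge3(i-j)\,i^{-3/2}\sqrt{\log T}$. Summing over $j<i$ gives $\frac32(i-1)\sqrt{\log(T)/i}$, and $\frac32\sqrt{(i-1)/i}\ge1$. ∎

## Appendix B: Background on Vickrey Prices

**Lemma B.1.** *For any declarations:*

*(a) $p_{k,i}\le\beta_k$ if $i\le n_k$, and $p_{k,i}\ge\beta_k$ if $i>n_k$;*

*(b) $c_{k,i}$ is nondecreasing in $i$, and $c_{k,i}\ge\beta_\ell+s_{T+1-i}$ for every $\ell\ne k$.*

*Proof.* (a) The bid $\beta_k+s_i$ is preceded by exactly $i-1$ bids of arm $k$. So it is among the first $T$ if and only if at most $T-i$ rival bids precede it, that is, if and only if it precedes the bid $c_{k,i}$. Subtract $s_i$ from both bids.

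(b) Monotonicity holds by definition. Arm $\ell$ alone has $T+1-i$ bids that are at least $\beta_\ell+s_{T+1-i}$. ∎

## Appendix C: Proof of Theorem 4.1

Condition on the other arms' declarations, which fix the prices of arm $k$. Drop the index $k$.

Consider a history at which the arm has seen $m$ rewards. The first $m$ terms of its utility in (1) are fixed. For $i>m$, the event $\{N\ge i\}$ is decided before $r_i$ is revealed, so it is independent of $r_i$. The arm therefore maximizes the expectation of
$$V=\sum_{m<i\le N}(\mu-p_i).$$

Let $M$ be the total number of pulls it would obtain if its quota were $T$ and it reported in full from now on. Lower reports only lower the balance. Hence every strategy has $N\le\min\{n,M\}$, with equality under full reporting.

If $\beta\le\mu$, Lemma B.1(a) gives $\mu-p_i\ge0$ for all $i\le n$. So full reporting maximizes $V$, which proves the second assertion.

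At the start of the game, $m=0$, and neither $M$ nor the prices depend on $\beta$. Every strategy satisfies
$$V\le\sum_{i\le M}\max\{\mu-p_i,0\}.$$
By Lemma B.1(a), declaring $\beta=\mu$ and reporting in full gives equality. ∎

## Appendix D: Proof of Theorem 4.2

For use in Appendix G, we allow any declarations $\beta_k\le\mu_k$, followed by full reporting. Label the arms so that $\beta_1\ge\dots\ge\beta_K$. We show that
$$T\beta_2-\mathbb E[\mathrm{Rev}]\le K+1+\min\Big\{144\sum_{k\ge2}\frac{\log T}{\beta_1-\beta_k},\ 24\sqrt{KT\log T}\Big\}. \tag{2}$$
The theorem is the case $\beta_k=\mu_k$ for all $k$.

**Accounts rarely run out.** For $j\le i\le n_k$, Lemma B.1 gives
$$p_{k,j}\le c_{k,i}-s_j\le\mu_k-(s_j-s_i).$$
By Fact A.1 and $\mu_k\le 1$, the balance left after paying for pull $i$ would be
$$1+\sum_{j<i}r_{k,j}-\sum_{j\le i}p_{k,j}\ \ge\ \sum_{j<i}(r_{k,j}-\mu_k)+\sqrt{(i-1)\log T}.$$
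The right side is $0$ for $i=1$. For $i\ge2$, it is negative with probability at most $T^{-2}$, by Hoeffding's inequality. There are $\sum_kn_k=T$ pairs $(k,i)$. So all quotas are filled with probability at least $1-1/T$.

**The prices add up to nearly $T\beta_2$.** Prices within a quota are at most $1$, so unfilled quotas cost at most $T\cdot\frac1T=1$ in expectation. Every arm has a rival that declared at least $\beta_2$. Thus (1) and Lemma B.1(b) give
$$T\beta_2-\mathbb E[\mathrm{Rev}]\le K+1+\sum_k\sum_{i\le n_k}(s_i-s_{T+1-i}).$$
The inner sum equals $g(n_k)+g(T-n_k)-g(T)$, so it is at most $g(n_k)$ and at most $g(T-n_k)$. Use the first bound for $k\ge2$ and the second for $k=1$. Since $\sqrt{T-n_1}\le\sum_{k\ge2}\sqrt{n_k}$, Fact A.1 yields
$$T\beta_2-\mathbb E[\mathrm{Rev}]\le K+1+24\sum_{k\ge2}\sqrt{n_k\log T}.$$

**The two rates.** Cauchy–Schwarz gives $\sum_k\sqrt{n_k}\le\sqrt{KT}$. If $k\ge2$ and $n_k\ge1$, Lemma B.1 also gives $\beta_k+s_{n_k}\ge c_{k,n_k}\ge\beta_1$, that is,
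$$\sqrt{n_k}\le\frac{6\sqrt{\log T}}{\beta_1-\beta_k}.$$
These two estimates prove (2). ∎

## Appendix E: Proof of Proposition 5.1

We recall how S-SE treats two arms. It pulls them in turn and eliminates one only when their reported averages differ by at least $2\sqrt{2\log(T)/n}$, after $n$ pulls each. If this never happens, it ranks them at time $T$ [1, Appendix C, Case 3]. The bonuses are as follows.

- The first-ranked arm receives either $0$, or its number of pulls times its lead in average plus one report. This lies in $[-T,T+1]$.
- The second-ranked arm receives at least $16\log(T)/d$, where $d$ is its lag behind the leader one round before it was last active.

Let $T\ge4$.

**Claim A.** Let the rewards be the constants $1$ and $\frac12$, and let arm 2 report in full. By reporting in full, arm 1 earns at most $T+1$. If it always reports $\frac12-\frac1T$, no elimination occurs and it is ranked second. It then earns at least $16T\log T>T+1$.

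**Claim B, worst-case bound.** Let the rewards be the constants $\frac12$ and $\frac12-\frac1T$, reported in full. Arm 2 receives at least $16T\log T$, and arm 1 receives a nonnegative bonus. Hence $\mathcal R_T\ge16T\log T-1$.

**Claim B, gap-dependent bound.** Let the rewards have densities $2u$ and $1$ on $[0,1]$, so that $\Delta_{12}=\frac16$. Consider the cube on which all $T$ observed rewards are within $1/T$ of $\frac12$. On this cube no elimination occurs, and the joint density is bounded away from zero.

There the second-ranked arm receives at least $16\log(T)/|\lambda|$, where $\lambda$ is the difference of the two averages at time $T-1$. This is a nonzero linear form that vanishes at the centre of the cube, so $1/|\lambda|$ is not integrable over the cube. All terms of the regret are bounded below. Hence $\mathcal R_T=+\infty$. ∎

## Appendix F: Proof of Theorem 5.2

Fix an arm $k$. For $z\in\{0,1\}^T$, suppose it reports $z_i$ at its $i$-th pull while the others report in full. Let $F(z)$ be its expected bonus, and let $P_i(z)$ be the probability that it receives an $i$-th pull. Both are finite and do not depend on $D_k$. Moreover, $P_i(z)$ depends only on $z_1,\dots,z_{i-1}$.

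Write $z^{(i)}=(z_1,\dots,z_i,0,\dots,0)$. We claim that
$$F(z^{(i)})-F(z^{(i-1)})\ge z_iP_i(z). \tag{3}$$

This is trivial if $z_i=0$. If $z_i=1$, give the arm mean $\varepsilon\in(0,1)$. Consider the deviation that reports in full, except that it keeps its $i$-th reward when $(r_{k,1},\dots,r_{k,i})=(z_1,\dots,z_i)$. This event has positive probability, and the deviation changes nothing outside it. Since the deviation is unprofitable,
$$P_i(z)+\mathbb E F(z_1,\dots,z_{i-1},0,Y)\le\mathbb E F(z_1,\dots,z_{i-1},1,Y),$$
where $Y$ consists of $T-i$ independent Bernoulli$(\varepsilon)$ variables. Letting $\varepsilon\to0$ proves (3).

Summing (3) over $i$ and using $F(0,\dots,0)\ge0$ gives $F(z)\ge\sum_iz_iP_i(z)$. Averaging over the arm's actual rewards gives
$$\mathbb E[\Psi_k]\ge\mathbb E\sum_{i\le N_k}x_{k,i}.$$
Summing over $k$ gives $\mathbb E[\mathrm{Rev}]\le0$. ∎

## Appendix G: Proof of Theorem 5.3

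**The algorithm.** Let $\varphi(x)=|\sin(4\log(x)/\delta)|$. For every $r\in(0,1]$, this function takes all values in $[0,1]$ on the interval $[re^{-\delta},r]$, whose length is at most $\delta$.

Begin with a warm-up that pulls each arm $L$ times in a fixed order. Refund all warm-up reports in the final bonuses. If the first positive warm-up report of arm $k$ is $x$, set $\beta_k=\varphi(x)$. If there is none, set $\beta_k=0$. Then run Algorithm 1 with horizon $T-KL$. If $T<K(L+1)$, do not play at all.

The proposed strategy is as follows. On its first positive warm-up reward $r$, the arm reports the largest $x\le r$ with $\varphi(x)=\mu_k$. It reports every other reward in full.

**Dominance.** Because of the refund, an arm's warm-up utility is the sum of its warm-up rewards, whatever it reports. The other arms see only the fixed order of pulls, so it cannot influence their declarations.

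Condition on its warm-up rewards. If one of them is positive, the proposed strategy declares $\mu_k$ and is optimal by the first part of Theorem 4.1. If all are zero, every strategy declares $0\le\mu_k$, and the second part applies.

**Regret.** Let $\eta$ be the probability that arm 1 or arm 2 draws only zeros in the warm-up. Always $\beta_k\in\{0,\mu_k\}$, so (2) applies conditionally on the warm-up. When arms 1 and 2 declare their means, the second-highest declaration is $\mu_2$ and $\beta_1-\beta_k\ge\Delta_{1k}$. Otherwise we use the worst-case bound in (2). Including the case of no play, we obtain
$$\mathcal R_T\le\min\{T,K(L+1)\}+1+B+\eta\big(\mu_2T+24\sqrt{KT\log T}\big).$$

(a) Take $L=\lceil\sqrt{T/K}\rceil$, so that the first term is $O(\sqrt{KT})$. Each of arms 1 and 2 draws a positive reward with probability at least $\mu_2$. Hence $\eta\le2e^{-\mu_2L}$ and $\eta\mu_2T\le2T/(eL)\le\sqrt{KT}$. The remaining terms are $O(\sqrt{KT\log T})$.

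(b) Take $L=\lceil\log(T)/q\rceil$. Then $\eta\le2/T$, so the last term is $O(\sqrt{K\log T})=O(B)$. The first term is $O(\min\{T,K\log T\})$. This is also $O(B)$, because $\Delta_{1k}\le1$ and $\min\{T,K\log T\}\le\sqrt{KT\log T}$. ∎
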